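# FIRST-CUT BOUNDS FOR OPTIMAL PERIODIC SPIKE-RETIMING KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal quotient smoothing certifies a spiking classifier against retiming by sampling a random partition of the time axis. The partition law of least transport solves a linear program with exponentially many variables. At displacement budget $B$, the period-$(2B+1)$ kernel was known to solve it at unbounded horizons for selected families with $B\le5$ and at most three spikes or empty bins per line. We prove its optimality for every budget and every spike count $K$ beyond an explicit horizon. As $B\to\infty$, the onset of optimality is $(1+o(1))B^2[1+(4\sqrt2-5)(K-1)]/3$, uniformly in $K$. At $B=2$ and $B=3$, the kernel is optimal for all exchangeable sources from horizons 9 and 106 onward; no such horizon exists at $B=4$. For convex block costs, we solve the program in closed form at every horizon, budget and collision allowance. The proofs inspect the boundaries in a random nested order and express transport through the position of the first cut.

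## 1 INTRODUCTION

Retiming attacks alter the output of a spiking network without adding or removing a spike (Yu et al., 2026). Temporal quotient smoothing (Anonymous, 2026; henceforth TQ) defends against them by cutting the timeline at random and moving the spikes in each block to canonical positions. Its certificate requires that any $B$ boundaries avoid the cuts with sufficient probability. Subject to this requirement, one wants the kernel that moves spikes least.

TQ formulates this problem as a linear program (LP) and bounds it by a hierarchy of local relaxations. It then proves that the period-$(2B+1)$ kernel is optimal in several families: one spike at $B=2,\dots,5$, two spikes at $B=2$, and three spikes at $B=2$ for one residue class of horizons. Each family has its own dual solution, and several rely on machine verification. Other budgets and counts are settled only instance by instance.

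In this paper, we replace these constructions by a **first-cut bound**. We grow a window of boundaries one step at a time, so that at every length its position is uniform. The cost of a partition is then an expectation over the step at which the window first meets a cut. Different steps give disjoint events, so the collision constraints bound the total probability of any $B$ steps. This leaves a problem about one probability vector of length $T$.

**Contributions.** 1) We solve the complete LP for all convex block costs, and obtain the exact one-spike onset $2B+1+B(B-1)/3$ for every $B\ge2$. 2) We prove periodic optimality for all exchangeable sources at $B\le3$ and long horizons. 3) We prove it for every budget and count beyond an explicit horizon, and determine the onset asymptotically. In each range where we prove period $2B+1$ optimal, the local hierarchy is exact at span $2B$, whatever the horizon.

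## 2 RELATED WORK

**Retiming and smoothing kernels.** The event model is due to Yu et al. (2026). Derandomized smoothing with a shared random shift appears in Levine & Feizi (2021), and Yang et al. (2020) optimize smoothing laws for norm balls. TQ is the closest work. We take from it the LP, the hierarchy, the medoid decoder, the periodic kernels and their calibrated mixtures, the one- and two-spike block costs, and closure under complements and mixtures. Table 1 compares its optimality theorems with ours. None of our proofs uses those theorems.

**Random chains and classical tools.** Averaging over a random maximal chain goes back to Lubell (1966). Kleitman (1974) related chains that are uniform on every level to the normalized matching property. Our nested windows form such a chain in the poset of intervals; the new step is to combine it with the collision constraints through the first cut. We also use two standard facts. A vector in $[0,1]^p$ with integer sum $B$ is an average of indicators of $B$-sets (Madow, 1949). A standardized hypergeometric variable is asymptotically normal whenever its variance tends to infinity (Lahiri et al., 2006, Theorem 2.1).

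## 3 PROBLEM SETUP

### 3.1 Exchangeable sources and block costs

An event line is a subset of the sites $\{0,\dots,T-1\}$. A source is *exchangeable* if it is a mixture of the uniform laws on $K$-subsets. Transport adds over lines, so one line suffices.

Let $t_1<\dots<t_k$ be a uniform $k$-subset of a block of $m$ sites. The medoid decoder moves each $t_r$ to a median of its law, which gives distinct positions (TQ, Proposition 1). The expected displacement is

$$d_k(m)=\sum_{r=1}^k\min_{z\in\mathbb R}\mathbb E|t_r-z|.$$

The block cost $c(m)$ of an exchangeable source is the average of $d_k(m)$ over the number $k$ of spikes in the block.

More generally, a *block cost* is any function $c$ on $\{0,\dots,T\}$ with $c(0)=c(1)=0$. We write

$$\Delta c(m)=c(m)-c(m-1),\qquad a_j=\Delta c(j+1)-\Delta c(j),$$

and call $c$ convex if $a_j\ge0$ for $1\le j<T$.

### 3.2 The partition LP and periodic kernels

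Let $E=\{0,\dots,T-2\}$ be the set of boundaries between sites. A cut set $C\subseteq E$ has cost $f(C)=\sum_{I\in\mathrm{blocks}(C)}c(|I|)$. A kernel is a law $\mu$ on cut sets. For $1\le B<T$ and $0\le\delta\le1$, the complete LP is

$$J^*=\min\Big\{\mathbb E_\mu f(C):\ \Pr_\mu[C\cap S\ne\varnothing]\le\delta\ \text{ for all }S\subseteq E,\ |S|\le B\Big\}.\tag{1}$$

Keeping only the constraints with $\max S-\min S\le R$ gives the span-$R$ value $L_R\le J^*$. TQ's Theorem 5 computes $L_R$ with an LP of size exponential in $R$ and guarantees equality at $R=T-2$.

The *period-$n$ kernel* cuts a uniformly chosen residue class of boundaries modulo $n$. The *identity* cuts all of $E$ and costs zero. The *all-or-none* kernel puts mass $\delta$ on the identity and the rest on $\varnothing$. It is feasible and costs $(1-\delta)c(T)$.

Except in Lemma 1 and Theorem 3, we use TQ's operating point

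$$p=2B+1,\qquad \delta=B/p.$$

## 4 THE FIRST-CUT BOUND

### 4.1 Nested windows

Draw $U$ uniformly from $[0,1)$, independently of $C$. For $1\le j<T$, let $I_j$ be the window of $j$ consecutive boundaries starting at $\lfloor U(T-j)\rfloor$. It is uniform among the $T-j$ windows of that length. From $j$ to $j+1$ the starting point drops by zero or one, so

$$I_1\subset I_2\subset\dots\subset I_{T-1}=E.$$

Let $\tau$ be the least $j$ with $I_j\cap C\neq\varnothing$, and put $\tau=T$ if $C=\varnothing$. Define

$$\Psi(t)=c(t)+(T-t)\Delta c(t),\qquad V_n=\sum_{t=1}^n\Psi(t)=(T-n+1)c(n)+2\sum_{m<n}c(m).\tag{2}$$

**Lemma 1** (First cut). *For every block cost and every kernel,*

$$\mathbb Ef(C)=\sum_{j=1}^{T-1}a_j(T-j)\Pr[\tau>j]=\mathbb E\Psi(\tau).\tag{3}$$

*If the kernel satisfies the constraints of span at most $R\le T-2$, then*

$$\Pr[\tau\in A]\le\delta\qquad\text{for all }A\subseteq\{1,\dots,R+1\}\text{ with }|A|\le B.\tag{4}$$

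The proof is in Appendix A.1. Under period $n\le T$, the index $\tau$ is uniform on $\{1,\dots,n\}$, so the cost is $V_n/n$.

For $p\le n\le T$, give period $n$ weight $(1-\delta)n/(n-B)$ and give the identity the rest. This *calibrated mixture* is feasible by the union bound. Its cost is

$$(1-\delta)V_n/(n-B).\tag{5}$$

At $n=p$ it is the pure period-$p$ kernel.

### 4.2 Chord certificate

Exchangeable block costs need not be convex: two spikes already give $a_4<0$. The following criterion does not require convexity.

**Theorem 2** (Chord certificate). *Let $T>p$ and let $c$ be a nondecreasing block cost. Suppose that*

$$c(m)\ge c(p)+s(m-p)\qquad(p<m\le T),\tag{6}$$

*and that $M=c(p)+s(T-p)$ satisfies*

$$\text{(i)}\quad M\ge\Psi(t)\ \text{ for }1\le t\le p,\qquad\qquad\text{(ii)}\quad(B+1)M\ge V_p.$$

*Then period $p$ solves (1), and $L_{2B}=J^*=V_p/p$. Conversely, if (ii) fails for $s=\Delta c(p+1)$, then period $p$ is not optimal.*

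Replacing $c$ beyond $p$ by the line in (6) makes $\Psi$ constant there. Only the first $p$ values of $\tau$ then matter, and (4) controls them (Appendix A.2).

## 5 OPTIMAL KERNELS

### 5.1 Convex block costs

**Theorem 3** (Closed-form optimum). *For every convex block cost, every $1\le B<T$ and every $\delta\in[0,1]$,*

$$J^*=\min_{0\le e\le\delta/B}\Phi(e),\qquad\Phi(e)=\sum_{j=1}^{T-1}a_j(T-j)\big[1-\delta+(B-j)e\big]_+.\tag{7}$$

*If $e=0$ is a minimizer, the all-or-none kernel is optimal. If $e>0$ is a minimizer, put $n=\lfloor B+(1-\delta)/e\rfloor$. Then a mixture of the identity with periods $n$ and $n+1$ is optimal, and $L_{n-1}=J^*$ provided $n<T$.*

In the lower bound, $e$ is the $B$-th largest of the probabilities $\Pr[\tau=t]$ with $t<T$. The one-spike cost $\lfloor m^2/4\rfloor/T$ is convex, so (7) solves the one-spike problem for all parameters. Appendix A.3 proves the theorem and the following consequence.

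**Corollary 4** (Exact one-spike onset). *Let $2\le B<T$. For one uniform spike, period $2B+1$ is optimal if and only if*

$$T\ge2B+1+\frac{B(B-1)}3.$$

*In that case $L_{2B}=J^*=\dfrac{B(B+1)}{2B+1}-\dfrac{B(B+1)}{3T}$.*

### 5.2 All exchangeable sources at budgets up to three

For $2r\le T$, let $x_r$ be the probability that $r$ specified sites are occupied and $r$ other specified sites are empty. For a uniform $K$-subset, $x_r=\binom{T-2r}{K-r}/\binom TK$.

**Theorem 5** (All-count optima). *For every exchangeable source, period $2B+1$ solves (1) and $L_{2B}=J^*$ in the following cases:*

| $B$ | Horizon | $J^*$ |
|---|---|---|
| 1 | $T\ge4$ | $2(T-1)x_1/3$ |
| 2 | $T\ge9$ | $[(6T-10)x_1-(2T-8)x_2]/5$ |
| 3 | $T\ge106$ | $[(12T-28)x_1-(8T-32)x_2+12x_3]/7$ |

The proof bounds all long-block increments by the cost of one balanced split. The remaining inequalities are linear in the source law, so they pass from one horizon to all longer horizons (Appendices A.4 and A.5).

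At $B=2$, TQ verifies $T=8$ by exact computation (its Proposition 19) and gives a two-spike counterexample at $T=7$ (its Theorem 8). With these two facts, the all-source onset at $B=2$ is exactly eight.

### 5.3 Every budget and every count

**Theorem 6** (Explicit horizon). *Let $B\ge1$, $K\ge2$ and*

$$T\ge2B+1+2(K-1)(B+1)^2.$$

*For every exchangeable source supported on counts at most $K$ or at least $T-K$, period $2B+1$ solves (1), and $L_{2B}=J^*$.*

The count may therefore grow linearly with the horizon. The order $KB^2$ is necessary, and its constant can be determined.

**Theorem 7** (Sharp asymptotic onset). *Put*

$$T_*(B,K)=\frac{B^2}3\Big(1+(4\sqrt2-5)(K-1)\Big).$$

*For every $\varepsilon\in(0,1)$ there is $B_0$ such that the following holds for all $B\ge B_0$, $T>2B+1$ and $1\le K\le T/2$, under the uniform $K$-spike source. If $T\ge(1+\varepsilon)T_*$, then period $2B+1$ is optimal and $L_{2B}=J^*$. If $T\le(1-\varepsilon)T_*$, it is not optimal.*

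The first term of $T_*$ comes from the short blocks at the two ends of the timeline. The second comes from pairs of spikes that share a block. Both effects favor longer periods. Appendices A.6–A.8 prove the two theorems.

**Table 1:** Horizons at which period $2B+1$ is proved optimal. Each count $K$ also covers $T-K$.

| Source | $B$ | TQ | This paper |
|---|---|---|---|
| $K=1$ | 2 / 3 / 4 / 5 | $T\ge6$ / 9 / 19 / 23 | Exactly $T\ge6$ / 9 / 13 / 18 |
| $K=1$ | $\ge6$ | None | Exact onset (Cor. 4) |
| $K=2$ | 2 | $T\ge8$ | $T\ge9$ (Thm. 5) |
| $K=3$ | 2 | $T=5q+3$, $q\ge2$ | $T\ge9$ (Thm. 5) |
| All exchangeable | 2 | $8\le T\le14$ | $T\ge9$ (Thm. 5) |
| All exchangeable | 3 | None | $T\ge106$ (Thm. 5) |
| Any $K$ | Any | None | Explicit range and asymptotic onset (Thms. 6, 7) |

## 6 WORKED EXAMPLES

The examples below use the block costs (10) of Appendix A.4.

**Dense lines at budget two.** Theorem 5 gives $J^*\approx6.710261$ at $(T,K)=(25,12)$ and $J^*\approx11.115947$ at $(41,20)$. These agree with TQ's Table 2, whose small certified gaps in these cases are therefore zero.

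**Short horizons at budget three.** By (5), calibrated period nine beats period seven exactly when

$$V_9-\tfrac32V_7=(2T-18)x_1-(12T-80)x_2+(16T-118)x_3+4Tx_4$$

is negative. TQ observed this improvement at $(41,20)$. It persists at $(97,48)$, where the ratios $x_2/x_1$, $x_3/x_2$, $x_4/x_3$ are $24/95$, $47/186$, $23/91$ and the expression is about $-0.050x_1$. By Theorem 5, it disappears for every count from $T=106$ onward.

**Failure at budget four.** Take $K=\lfloor T/2\rfloor$ and let $T\to\infty$, so that $x_r\to4^{-r}$. Then

$$c(11)/7\to383/512,\qquad c(9)/5\to241/320.$$

The first limit is smaller. By (2) and (5), calibrated period eleven beats period nine at all large horizons. Thus Theorem 5 has no analogue at $B=4$.

## 7 LIMITATIONS

The argument requires costs that depend only on block length, so it does not cover position-dependent sources. For $K\ge2$, we do not identify the optimal kernel below the onset. The all-source onset at $B=3$ is located only between 98 and 106. The results concern transport and make no claim about classifier accuracy.

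## 8 CONCLUSION

A random chain of windows reduces lower bounds for kernel design to a statement about one stopping index. The reduction solves the convex problem and proves periodic optimality at every budget and count once the horizon is long enough. It also locates the horizon at which longer periods cease to help. Finding the exact optimum for dense sources at $B\ge4$ remains open.

## REPRODUCIBILITY STATEMENT

Appendix A contains all proofs. No solver output is used. The finite arithmetic needed for Theorem 5 is displayed there and can be checked by hand.

## REFERENCES

Anonymous. Temporal quotients for certified count-preserving spike-retiming smoothing. Submission to ICLR 2027, 2026.

Daniel J. Kleitman. On an extremal property of antichains in partial orders: The LYM property and some of its implications and applications. In *Combinatorics*, Mathematical Centre Tracts, 1974.

Soumendra N. Lahiri, A. Chatterjee, and T. Maiti. A sub-Gaussian Berry–Esseen theorem for the hypergeometric distribution. *arXiv:math/0602276*, 2006.

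Alexander Levine and Soheil Feizi. Improved, deterministic smoothing for $\ell_1$ certified robustness. In *ICML*, pp. 6254–6264, 2021.

David Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1:299, 1966.

William G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20:333–354, 1949.

Greg Yang, Tony Duan, J. Edward Hu, Hadi Salman, Ilya Razenshteyn, and Jerry Li. Randomized smoothing of all shapes and sizes. In *ICML*, pp. 10693–10705, 2020.

Yi Yu, Qixin Zhang, Shuhan Ye, Xun Lin, Qianshan Wei, Kun Wang, Wenhan Yang, Dacheng Tao, and Xudong Jiang. Time is all it takes: Spike-retiming attacks on event-driven spiking neural networks. In *ICLR*, 2026.

## A PROOF DETAILS

Sections A.1–A.3 treat general block costs. Sections A.4 and A.5 prove Theorem 5, and Sections A.6–A.8 prove Theorems 6 and 7.

### A.1 First-cut identity

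*Proof of Lemma 1.* Summing second differences gives $c(m)=\sum_ja_j(m-j)_+$. A block of $m$ sites contains $(m-j)_+$ windows of $j$ uncut boundaries. Hence $f(C)$ is the sum over $j$ of $a_j$ times the number of uncut windows of length $j$. Since $I_j$ is uniform, that number is $(T-j)\Pr[\tau>j\mid C]$. This proves the first equality in (3). The second follows from

$$\sum_{j<t}a_j(T-j)=\sum_{j<t}a_j(t-j)+(T-t)\sum_{j<t}a_j=\Psi(t).$$

For (4), put $I_0=\varnothing$ and let $b_t$ be the single element of $I_t\setminus I_{t-1}$. If $\tau\in A$, then $C$ meets $S=\{b_t:t\in A\}$. This set depends only on $U$, has at most $B$ elements, and lies in $I_{R+1}$. Condition on $U$ and apply the constraint for $S$. □

### A.2 Chord certificate

*Proof of Theorem 2.* Replace $c(m)$ for $m>p$ by the right side of (6). No partition becomes more costly, $\Psi(t)$ is unchanged for $t\le p$, and the new $\Psi(t)$ equals $M$ for $t>p$. Put $\phi_t=M-\Psi(t)$ for $t\le p$. By (3), every kernel satisfies

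$$\mathbb Ef(C)\ge M-\sum_{t\le p}\phi_t\Pr[\tau=t].$$

Let $W=B^{-1}\sum_t\phi_t=(pM-V_p)/B$. Condition (i) gives $\phi_t\ge0$. Monotonicity of $c$ gives $\phi_t\le M$, and (ii) gives $M\le W$. Therefore $\phi$ is $W$ times an average of indicators of $B$-subsets of $\{1,\dots,p\}$.

For a kernel satisfying the span-$2B$ constraints, (4) now yields

$$\mathbb Ef(C)\ge M-W\delta=V_p/p.$$

The feasible period-$p$ kernel attains this value.

For the converse, $s=\Delta c(p+1)$ gives $M=\Psi(p+1)$. Failure of (ii) then says $V_{p+1}/(B+2)<V_p/(B+1)$. By (5), calibrated period $p+1$ is strictly cheaper. □

We record two reformulations. For $t\le p$,

$$M-\Psi(t)=\sum_{m=t+1}^p\big(\Delta c(m)-\Delta c(t)\big)+(T-p)\big(s-\Delta c(t)\big).\tag{8}$$

By (2), condition (ii) is equivalent to

$$(T-p)\big((B+1)s-c(p)\big)\ge2\sum_{m<p}c(m)-Bc(p).\tag{9}$$

For $c(m)=\lfloor m^2/4\rfloor$, we have $c(p)=B(B+1)$ and $\sum_{m<p}c(m)=B(B+1)(4B-1)/6$. The right side of (9) is then $B(B^2-1)/3$.

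### A.3 Convex costs and one spike

*Proof of Theorem 3.* Take a feasible kernel, and let $e$ be the $B$-th largest of the numbers $\Pr[\tau=t]$, $1\le t<T$. By (4), the $B$ largest sum to at most $\delta$, so $e\le\delta/B$.

For every $j$, the $j$ largest sum to at most $\delta+(j-B)e$. Indeed, for $j<B$ we remove entries that are at least $e$, and for $j>B$ we add entries that are at most $e$. Hence

$$\Pr[\tau>j]\ge[1-\delta+(B-j)e]_+\qquad(1\le j<T).$$

As $a_j\ge0$, equation (3) gives $\mathbb Ef(C)\ge\Phi(e)$.

The all-or-none kernel attains $\Phi(0)$. For $0<e\le\delta/B$, put $\alpha=1-\delta+Be\le1$ and write $\alpha/e=n+\eta$ with $n$ an integer and $0\le\eta<1$. Mix period $n$, period $n+1$ and the identity with weights

$$n(1-\eta)e,\qquad(n+1)\eta e,\qquad1-\alpha.$$

These sum to one. The two periodic components together cut each boundary with probability $e$. So any $B$ boundaries are hit with probability at most $1-\alpha+Be=\delta$. A window of length $j$ is uncut with probability

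$$(1-\eta)e(n-j)_++\eta e(n+1-j)_+=(\alpha-je)_+.$$

Thus the mixture costs $\Phi(e)$, which proves (7).

Finally, let $e>0$ be a minimizer with $n<T$. Let $\Phi_n$ be the sum in (7) restricted to $j\le n$. Since $n\ge B$, the lower-bound argument applies to the first $n$ values of $\tau$ and gives $L_{n-1}\ge\min\Phi_n$. The terms with $j>n$ vanish near $e$. So $e$ is a local minimizer of the convex function $\Phi_n$ on $[0,\delta/B]$, and $\min\Phi_n=\Phi(e)$. □

*Proof of Corollary 4.* Here $a_j=1/T$ for odd $j$ and $a_j=0$ for even $j$. Period $p$ corresponds to the endpoint $e=1/p$. By convexity, it is optimal exactly when the left derivative of $\Phi$ there is nonpositive. Multiplied by $T$, this derivative is

$$\sum_{j<2B,\ j\text{ odd}}(T-j)_+(B-j)-(B+1)(T-p)_+.$$

If $B<T<p$, pairing $j$ with $2B-j$ shows that it is positive. Over odd $j<2B$, we have $\sum(B-j)=0$ and $\sum(B-j)^2=B(B^2-1)/3$. So for $T\ge p$ the expression equals

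$$B(B^2-1)/3-(B+1)(T-p).$$

This gives the onset. The value is $V_p/p$, computed from (2), and the span statement is Theorem 3 with $n=p$. □

### A.4 Exchangeable block costs

For $i,j\ge1$, let $X$ and $Y$ count the spikes in disjoint sets of $i$ and $j$ sites. Define

$$g(i,j)=\min_\psi\mathbb E|X-\psi(X+Y)|.$$

Transport between two configurations of equal count is the sum of the absolute differences of their prefix counts. The lower medoid has at least $r$ spikes in a prefix exactly when the random configuration does so with probability at least $1/2$. Its prefix counts are therefore conditional medians, and

$$c(m)=\sum_{t=1}^{m-1}g(t,m-t).$$

Complementation preserves $g$, so counts $K$ and $T-K$ have the same cost. The cost is also linear in the source. Hence a kernel that is optimal for several counts, in the complete or a local LP, is optimal for their mixtures.

**Lemma 8** (Balanced splits). *For every exchangeable source, $n\ge1$ and $2n\le m\le T$,*

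$$\Delta c(m)\ge g(n,n)=\mathbb E(X-Y)_+=\sum_{r=1}^n(-1)^{r-1}\binom nr\binom{2r-2}{r-1}x_r,$$

*where $X$ and $Y$ each count $n$ sites. In particular, $c$ is nondecreasing.*

*Proof.* Given $X+Y$, estimating $X$ is the same as estimating $Y$, so $g$ is symmetric. Let $\xi$ be the occupancy of one more site. The law of $X$ given $(X+Y,\xi)$ is hypergeometric and does not depend on $\xi$. Every function of $X+Y+\xi$ is a function of this pair. Thus $g(i,j+1)\ge g(i,j)$.

In the sum for $c(m)$, bound the terms with $t<n$ below by $g(t,m-1-t)$. Bound those with $t>n$ below by $g(t-1,m-t)$. These bounds add up to $c(m-1)$, and the remaining term is $g(n,m-n)\ge g(n,n)$.

For a balanced split, $(X+Y)/2$ is a conditional median of $X$. Hence $g(n,n)=\mathbb E|X-Y|/2=\mathbb E(X-Y)_+$.

For the last formula, first take independent sites of occupancy $q$, and put $x=q(1-q)$, so $x_r=x^r$. Then $X-Y$ is the position $Z_n$ of a walk with steps $\pm1$, each of probability $x$, and zero otherwise. We have $\mathbb E|Z_{j+1}|-\mathbb E|Z_j|=2x\Pr[Z_j=0]$. Taking the constant term of $(1+x(w-2+w^{-1}))^j$ gives

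$$\Pr[Z_j=0]=\sum_r\binom jr\binom{2r}r(-x)^r.$$

Summing over $j<n$ proves the formula for independent sites.

Both sides are linear in the exchangeable law on $2n$ sites. The independent laws span these laws, because the polynomials $q^k(1-q)^{2n-k}$ are linearly independent. So the formula holds in general. □

**Short blocks.** The prefix formula gives

$$A_k(m):=\binom mkd_k(m)=\sum_{t=1}^{m-1}\min_z\sum_i|i-z|\binom ti\binom{m-t}{k-i},$$

with $A_k(m)=A_{m-k}(m)$. The values for $1\le k\le m/2$ are:

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|
| $A_1$ | 1 | 2 | 4 | 6 | 9 | 12 | 16 | 20 | 25 | 30 |
| $A_2$ | | | 8 | 16 | 30 | 52 | 80 | 116 | 164 | 224 |
| $A_3$ | | | | | 48 | 96 | 184 | 316 | 524 | 804 |
| $A_4$ | | | | | | | 256 | 512 | 980 | 1744 |
| $A_5$ | | | | | | | | | 1280 | 2560 |

Expand $\sum_kA_k(m)q^k(1-q)^{m-k}$ in powers of $q(1-q)$, and use the same spanning argument. For every exchangeable source,

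$$\begin{aligned}
c(2)&=x_1,\qquad c(3)=2x_1,\qquad c(4)=4x_1,\qquad c(5)=6x_1-2x_2,\\
c(6)&=9x_1-6x_2+6x_3,\qquad c(7)=12x_1-8x_2,\\
c(8)&=16x_1-16x_2+8x_3+16x_4,\\
c(9)&=20x_1-24x_2+16x_3+4x_4,\\
c(10)&=25x_1-36x_2+40x_3-40x_4+90x_5,\\
c(11)&=30x_1-46x_2+46x_3-40x_4+50x_5.
\end{aligned}\tag{10}$$

**Restriction principle.** An exchangeable source restricted to $T_0\le T$ sites is exchangeable and has the same $x_r$ for $2r\le T_0$. To prove a homogeneous linear inequality in these $x_r$ for all $T\ge T_0$, it therefore suffices to substitute

$$x_r=\binom{T_0-2r}{K-r},\qquad1\le K\le T_0/2.\tag{11}$$

### A.5 Budgets one, two and three

*Proof of Theorem 5.* We verify the hypotheses of Theorem 2 in each case.

**Budget one.** Take $s=x_1=g(1,1)$. Lemma 8 gives (6). We have $M=\Psi(2)=\Psi(3)=(T-1)x_1$ and $V_3=2M$, so (i) and (ii) hold.

**Budget two.** Substituting (11) with $T_0=9$ gives:

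| Quantity | $K=1$ | 2 | 3 | 4 | Bound for all $T\ge9$ |
|---|---|---|---|---|---|
| $x_1$ | 1 | 7 | 21 | 35 | |
| $x_2$ | 0 | 1 | 5 | 10 | $\le2x_1/7$ |
| $c(6)-c(5)$ | 3 | 17 | 49 | 83 | $\ge15x_1/7$ |
| $c(7)-c(5)$ | 6 | 36 | 96 | 150 | $\ge30x_1/7$ |
| $c(8)$ | 16 | 96 | 264 | 440 | $\ge88x_1/7$ |
| $g(4,4)$ | 4 | 16 | 48 | 72 | $\ge2x_1$ |

By Corollary 4 and closure under complements and mixtures, we may take a fixed count $2\le K\le T/2$. Divide all costs by $x_1$, and put

$$y=\frac{x_2}{x_1}=\frac{(K-1)(T-K-1)}{(T-2)(T-3)}\in\Big[\frac1{T-2},\frac27\Big].$$

The values $\Psi(1),\dots,\Psi(5)$ are

$$0,\quad T-1,\quad T-1,\quad2T-4,\quad2T-4-2y(T-4).$$

Their sum is $V_5=6T-10-2y(T-4)$. Choose

$$M=2T-4+\eta,\qquad\eta=\tfrac23[1-y(T-4)]_+.$$

Then (i) and (ii) hold, and $s=2+(2y+\eta)/(T-5)$.

We claim $2y+\eta\le4/7$. This is clear if $\eta=0$. Otherwise $2y+\eta=\frac23(1-y(T-7))\le\frac{10}{21}$, since $y(T-7)\ge(T-7)/(T-2)\ge2/7$. Thus $2\le s\le15/7$, and the table gives (6) for $m=6,7$.

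For $m\ge8$, the table and Lemma 8 give

$$c(m)\ge\tfrac{88}7+2(m-8)=2m-4+\tfrac47\ge M-2(T-m)\ge M-s(T-m).$$

This is (6).

**Budget three.** Put $\lambda=c(7)/4=3x_1-2x_2$ and $r(m)=c(m)-(m-3)\lambda$. Substituting (11) with $T_0=13$ gives:

| Quantity | $K=1$ | 2 | 3 | 4 | 5 | 6 | Bound for all $T\ge13$ |
|---|---|---|---|---|---|---|---|
| $x_1$ | 1 | 11 | 55 | 165 | 330 | 462 | |
| $x_2$ | 0 | 1 | 9 | 36 | 84 | 126 | $\le x_1/3$ |
| $x_3$ | 0 | 0 | 1 | 7 | 21 | 35 | $\le x_2/3$ |
| $r(8)$ | 1 | 5 | 9 | 21 | 74 | 146 | $\ge x_1/8$ |
| $r(10)$ | 4 | 22 | 62 | 108 | 202 | 346 | $\ge3x_1/8$ |
| $r(11)$ | 6 | 36 | 106 | 192 | 276 | 352 | $\ge x_1/2$ |
| $g(6,6)-\lambda$ | 3 | 5 | 33 | 27 | 78 | 66 | $\ge x_1/8$ |

Choose $s=\lambda+\sigma$, where

$$\sigma=\frac{2x_1+2x_2+3x_3}{T-7}\le\frac{3x_1}{99}\le\frac{x_1}8.$$

Then $M=(3T-7)x_1-(2T-8)x_2+3x_3=V_7/4$, so (ii) holds.

For $t\le5$, we have $\Psi(t)\le(2T-4)x_1\le M$. The other two cases of (i) are

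$$M-\Psi(6)=2x_1+(2T-10)x_2-(6T-33)x_3\ge0,$$

$$M-\Psi(7)=2x_1+2x_2+(6T-39)x_3\ge0.$$

Condition (6) reads $r(m)\ge(m-7)\sigma$. The table proves it for $m=8,10,11$, and its last row extends it to $m\ge12$ by Lemma 8.

For $m=9$, we have $r(9)/2=x_1-6x_2+8x_3+2x_4$. Since $T-7\ge99$, it suffices to show that $99\,r(9)/2\ge2x_1+2x_2+3x_3$, that is,

$$97x_1-596x_2+789x_3+198x_4\ge0.\tag{12}$$

We check (12) at $T_0=106$. For $K\le2$ it follows from $x_2\le x_1/104$. For $3\le K\le53$, put $v=(53-K)^2\in[0,2500]$. The ratios $x_{r+1}/x_r$ are

$$u_1=\frac{52^2-v}{104\cdot103},\qquad u_2=\frac{51^2-v}{102\cdot101},\qquad u_3=\frac{50^2-v}{100\cdot99}.$$

Divided by $x_1$, the left side of (12) is

$$Q(v)=97-596u_1+789u_1u_2+198u_1u_2u_3.$$

Products of nonnegative decreasing affine functions are convex, so $Q$ is convex on $[0,2500]$. At $v=0$ the ratios are $26/103$, $51/202$ and $25/99$, all below $0.26$. Hence

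$$Q(0)=\frac{252}{10403}>0,\qquad Q'(0)\ge\frac{596}{10712}-\frac{2\cdot789\cdot0.26+3\cdot198\cdot0.26^2}{9900}>0.$$

Thus $Q>0$ throughout, which proves (12). In all three cases the stated value is $V_p/p$. □

### A.6 Increments at a fixed count

For the uniform $K$-spike source with $K\ge1$, put

$$\rho=\frac KT,\qquad\omega=\frac{K-1}{T-1},\qquad\beta=\frac{2-\sqrt2}3,\qquad\kappa=\frac14-\beta=\frac{4\sqrt2-5}{12}.$$

Let $G_k(m)=m\,d_k(m)/k$, so $G_1(m)=\lfloor m^2/4\rfloor$. Take a uniform $(K-1)$-subset of $T-1$ sites, and let $N_m$ count its elements among the first $m-1$ sites. Size-biasing the block count gives

$$c(m)=\rho\,\mathbb EG_{1+N_m}(m).\tag{13}$$

**Lemma 9** (Medoid regularity).

*(a) For $1\le k<m$, $\ 0\le G_{k+1}(m)\le G_k(m)$.*

*(b) For $1\le k<m$, $\ -m/2\le G_k(m)-G_k(m-1)\le(3m-1)/4$.*

*(c) $G_2(m)=\beta m^2+O(m)$ and $G_2(m)-G_2(m-1)=2\beta m+O(1)$.*

*Proof.* (a) Delete a uniformly chosen element from a uniform $(k+1)$-subset. The result is a uniform $k$-subset. For any prefix, the counts $X'$ before and $X$ after deletion satisfy $\mathbb E[X/k\mid X']=X'/(k+1)$. By Jensen's inequality,

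$$\min_z\mathbb E|X'/(k+1)-z|\le\min_z\mathbb E|X/k-z|.$$

Sum over prefixes.

(b) Take a uniform $k$-subset of $m-1$ sites and insert an empty site at a uniform position. The result is a uniform $k$-subset of $m$ sites. Each order statistic increases by zero or one, so after a shift by $1/2$ it changes by exactly $1/2$. Thus $|d_k(m)-d_k(m-1)|\le k/2$. Now

$$G_k(m)-G_k(m-1)=\frac mk\big(d_k(m)-d_k(m-1)\big)+\frac{G_k(m-1)}{m-1},$$

and the last term lies in $[0,(m-1)/4]$ by (a).

(c) As in TQ, the two ranks are reflections of each other, and

$$A_2(m)=2\min_r\sum_{j=1}^{m-1}j|r-j|.$$

A minimizer is a weighted median $r_m=m/\sqrt2+O(1)$. Testing each of $r_m$ and $r_{m-1}$ in the other problem gives

$$2(m-1)|m-1-r_m|\le A_2(m)-A_2(m-1)\le2(m-1)|m-1-r_{m-1}|.$$

The increment is therefore $3\beta m^2+O(m)$. Both claims follow from $G_2(m)=A_2(m)/(m-1)$. □

**Lemma 10** (Increment estimates). *For $1\le m\le T$,*

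$$c(m)/\rho\le\lfloor m^2/4\rfloor,\qquad\big|\Delta c(m)/\rho-\lfloor m/2\rfloor\big|\le\omega m^2/4,\tag{14}$$

$$\Delta c(m)/\rho\ge n-\omega n^2\qquad(1\le n\le m/2),\tag{15}$$

$$\Delta c(m)/\rho=\lfloor m/2\rfloor-3\kappa\omega m^2+O(\omega m+\omega^2m^3),\tag{16}$$

*with an absolute implied constant.*

*Proof.* The case $m=1$ is trivial. The first bound follows from (13) and Lemma 9(a). In Lemma 8, $(X-Y)_+\ge X(1-Y)$, and the right side has mean $\rho(n-\omega n^2)$. This proves (15) and the lower half of the second bound in (14).

Write $N=N_{m-1}$ and $\xi=N_m-N_{m-1}$. By (13),

$$\Delta c(m)/\rho=\mathbb E\big[G_{1+N}(m)-G_{1+N}(m-1)\big]-\mathbb E\big[\xi\big(G_{1+N}(m)-G_{2+N}(m)\big)\big].\tag{17}$$

The second expectation is nonnegative. The first integrand equals $\lfloor m/2\rfloor$ when $N=0$, and otherwise exceeds this by at most $(m+1)/4$. Since $\Pr[N\ge1]\le(m-2)\omega$, the upper half follows.

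For $m=2$, (14) implies (16). For $m\ge3$, two specified sites are both occupied with probability at most $\omega^2$. Hence

$$\Pr[N\ge2]=O(\omega^2m^2),\qquad\Pr[N=1]=(m-2)\omega+O(\omega^2m^2),$$

$$\Pr[\xi=1]=\omega,\qquad\Pr[\xi=1,\ N\ge1]\le\omega^2m.$$

By Lemma 9, the two integrands in (17) are $O(m)$ and $O(m^2)$, and (17) becomes

$$\lfloor m/2\rfloor+\omega m^2(2\beta-\tfrac12)-\omega m^2(\tfrac14-\beta)+O(\omega m+\omega^2m^3).$$

This is (16). □

### A.7 Explicit horizon

*Proof of Theorem 6.* It suffices to treat each fixed count from $1$ to $K$. Divide the costs by the corresponding $\rho$, and put $\zeta=\omega(B+1)^2$. The hypothesis gives

$$2\zeta(T-1)\le T-p,\qquad T-p\ge2(B+1)^2.$$

In particular $\zeta\le1/2$. Take $s=B+1-\zeta$. Then (15) with $n=B+1$ gives (6).

For $t\le p$, (14) places $\Delta c(t)$ within $\zeta$ of $\lfloor t/2\rfloor\le B$. By (8),

$$M-\Psi(t)\ge-2\zeta(p-t)+(T-p)(1-2\zeta)\ge T-p-2\zeta(T-1)\ge0.$$

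This is (i).

Write (9) as

$$(T-p)(B+1)s\ge(T-p-B)c(p)+2\sum_{m<p}c(m).$$

All coefficients on the right are nonnegative, so we may replace $c(m)$ by its upper bound $\lfloor m^2/4\rfloor$. The inequality then reduces to $(T-p)(1-\zeta)\ge B(B-1)/3$. Its left side is at least $(B+1)^2$, so (ii) holds. □

### A.8 Asymptotic onset

*Proof of Theorem 7.* Suppose there is a sequence of counterexamples with $B\to\infty$. After passing to a subsequence, either $\omega B\to0$ or $\omega B$ is bounded away from zero. We rule out both cases. Note that

$$T_*=B^2/3+4\kappa(K-1)B^2.$$

Put $z=\omega B^2$. If $T\ge(1+\varepsilon)T_*$, then $z=O(1)$.

**Case 1: $\omega B\to0$.** Divide the costs by $\rho$, and write $o(z)$ for $z\cdot o(1)$. The error in (16) is $o(z)$ uniformly for $m\le\min(4B,T)$. Consequently

$$\Delta c(p+1)=B+1-12\kappa z+o(z),\qquad\frac{c(p)}{B+1}=B-8\kappa z+o(z),$$

$$2\sum_{m<p}c(m)-Bc(p)=\frac{B(B^2-1)}3+O(\omega B^4)=(1+o(1))\frac{B^3}3.$$

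Let $s=\min_{p<m\le T}\Delta c(m)$, so (6) holds. We claim that also

$$s=B+1-12\kappa z+o(z).$$

The upper bound comes from $m=p+1$. For the lower bound there are three ranges.

- For $m=2B+2$ and $m=2B+3$, use (16) directly.
- For $2B+4\le m\le4B$, we have $\lfloor m/2\rfloor-B-1\ge(m-2B)/5$. For large $B$ this exceeds $3\kappa\omega(m^2-4B^2)$, which is at most $18\kappa\omega B(m-2B)$. Now use (16).
- For $m>4B$, (15) gives $\Delta c(m)\ge2B(1-2\omega B)\ge B+1$.

Subtract the right side of (9) from the left and divide by $B+1$. For either slope, $s$ or $\Delta c(p+1)$, the result is

$$(T-p)\big(1-4\kappa z+o(z)\big)-(1+o(1))\frac{B^2}3=T-T_*+o(T_*).\tag{18}$$

Here we used $(T-1)z=(K-1)B^2$ and $p(1+z)=o(B^2)$.

If $T\le(1-\varepsilon)T_*$, then (18) is eventually negative. By the converse in Theorem 2, period $p$ is not optimal.

If $T\ge(1+\varepsilon)T_*$, then (18) gives (ii). Since $z=O(1)$, equation (16) gives, uniformly for $t\le p$,

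$$s-\Delta c(t)\ge1+\big(B-\lfloor t/2\rfloor\big)-12\kappa\omega B(2B-t)_+-o(1)\ge1-o(1).$$

By (14), the sum in (8) is at least $-O(B)$. Since $T-p\ge B^2/4$ eventually, (i) holds too. Theorem 2 therefore applies, and Case 1 contains no counterexamples for large $B$.

**Case 2: $\omega B$ is bounded away from zero.** Now $z\to\infty$, so only the non-optimality claim is at issue. We exhibit a cheaper kernel.

Since $\rho\ge\omega$, we may assume that $\rho B\to\Lambda\in(0,\infty]$ and $T/B\to\theta\in[2,\infty]$. We first find scales $Z>0$ and a continuous positive function $\nu$ such that

$$c(m)/Z\to H(u):=u^2\nu(u)\qquad\text{whenever }m\le T\text{ and }m/B\to u\in(0,\infty).\tag{19}$$

The function $\nu$ will be nonincreasing, with $\nu'(2)<0$ if $\theta=\infty$.

*Finite $\Lambda$.* For fixed $k$, a rescaled uniform $k$-subset converges in law to the order statistics of $k$ independent uniform points. So $G_k(m)/m^2$ has a limit $\gamma_k>0$. By Lemma 9, $\gamma_k$ is nonincreasing and $\gamma_1=1/4>\beta=\gamma_2$.

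The $j$-th factorial moment of $N_m$ is $(m-1)_j(K-1)_j/(T-1)_j$, in falling factorials. If $\theta=\infty$, then $K\to\infty$, and $N_m$ converges in law to $N(u)\sim\mathrm{Poisson}(\Lambda u)$. If $\theta<\infty$, then $K$ is eventually constant, and the limit is $N(u)\sim\mathrm{Binomial}(K-1,u/\theta)$.

Since $0\le G_k(m)/m^2\le1/4$, equation (13) gives (19) with $Z=\rho B^2$ and $\nu(u)=\mathbb E\gamma_{1+N(u)}$. This function is nonincreasing because $N(u)$ is stochastically increasing. In the Poisson case,

$$\nu'(u)=\Lambda\,\mathbb E\big[\gamma_{2+N(u)}-\gamma_{1+N(u)}\big]<0.$$

*Infinite $\Lambda$.* The block count $k$ has mean $\rho m\to\infty$ and variance at most $\rho m$. So $k/(\rho m)\to1$ in probability. Given $k$, the prefix count at $t$ is hypergeometric with variance

$$v=\frac{t(m-t)k(m-k)}{m^2(m-1)}.$$

Its mean absolute deviation about a median is at most $\sqrt v$. When $v\to\infty$, this deviation is $(\sqrt{2/\pi}+o(1))\sqrt v$, by the central limit theorem and the bounded second moments of the standardized variables. Using $\rho\le1/2$ and dominated convergence over $t/m$, we get

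$$\frac{d_k(m)}{\sqrt{\rho(1-\rho)}\,m^{3/2}}\to\sqrt{2/\pi}\int_0^1\sqrt{\alpha(1-\alpha)}\,d\alpha$$

in probability. The ratio is bounded in $L^2$, since $d_k(m)\le m\sqrt k$. Its mean therefore converges too. This proves (19) with $\nu(u)$ proportional to $u^{-1/2}$.

*A cheaper kernel.* Rescale $Z$ so that $\nu(2)=1$. Then $H(u)\ge u^2$ for $u\le2$, and $H(u)\le u^2$ for $u\ge2$. We compare the costs (5) at $n=p$ and at $n=\lfloor uB\rfloor$, for a fixed $u$ slightly above two.

If $\theta=\infty$, equation (2) and monotonicity of $c$ give

$$\frac B{TZ}\cdot\frac{V_n}{n-B}\to\frac{H(u)}{u-1}.$$

The right side has derivative $4\nu'(2)<0$ at $u=2$. So the longer period is eventually cheaper.

If $\theta<\infty$, bounded convergence in (2) gives

$$\frac{V_n}{Z(n-B)}\to\frac{F(u)}{u-1},\qquad F(u)=(\theta-u)H(u)+2\int_0^uH.$$

For $n=p$ the limit is $F(2)\ge4\theta-8/3$.

If $\theta=2$, then $c(T)/Z\to4<16/3\le F(2)$. So the all-or-none kernel is eventually cheaper.

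If $2<\theta<\infty$, take $u=2+\eta<\theta$ with $\eta>0$ small. Then

$$F(u)-F(2)\le(\theta-u)u^2-4(\theta-2)+\tfrac23(u^3-8)=(4\theta-4)\eta+O(\eta^2)<\eta F(2).$$

Thus $F(u)/(u-1)<F(2)$, and the longer period is eventually cheaper. This rules out Case 2. □
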